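\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Lipschitzian Regularity of Non-Abnormal Minimizers
without the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Torres states that, in a coercive Lagrange problem with
nonlinear dynamics and growth conditions of Tonelli--Morrey type, an
optimal control that is not abnormal is essentially bounded. We give a
direct and self-contained proof. The control is replaced by a constant
on a small set, and the resulting endpoint error is removed by a
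geometrically convergent sequence of corrections. No change of time,
maximum principle, topological fixed point theorem or variational
principle is used. If the growth conditions are replaced by an
integrable Lipschitz bound in the state variable, the same proof shows
that the trajectory is Lipschitzian. The control is then bounded
provided that the velocity tends to infinity with the control locally
uniformly in time and state. An example shows that this uniformity
cannot be omitted.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Let $\int_a^b L(t,x,u)\,\mathrm{d}t$ be minimized over the solutions of
$\dot x=\varphi(t,x,u)$ with prescribed endpoints, the control being
unconstrained. Existence theorems produce optimal controls that are
only integrable, and these can be unbounded even for polynomial
data~\cite{BM}. The classical maximum principle~\cite{PBGM} requires
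them to be bounded. Conditions that ensure boundedness were given
in~\cite{CV85} for the calculus of variations, in~\cite{CV90} for
linear dynamics, and in~\cite{ST} for control-affine dynamics.
Torres~\cite[Theorems 22 and 24]{T} treated general dynamics. His
result says that, under coercivity and suitable bounds on the
dependence of $L$ and $\varphi$ on $(t,x)$, an optimal control is either
abnormal or essentially bounded.

The proof in~\cite{T} introduces two auxiliary problems by a change of
time, transfers minimizers and extremals between the problems, and
quotes a maximum principle with weak hypotheses. A shorter known route
is to apply such a principle~\cite{C} to the original problem and to
test the maximality condition against one fixed control value; see
Frankowska and Marchini~\cite{FM} for the derivation of regularity from
normal necessary conditions. Both routes leave the real difficulty,
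which is the endpoint constraint, inside the quoted principle. Its
standard proofs use Brouwer's theorem with a separation argument, or
Ekeland's principle. The simplified proof in~\cite{DO} is for piecewise
continuous controls, so it assumes the boundedness that is in question.

We use instead the following comparison. Replace the optimal control by
a constant on a small set $E$. This removes the cost $\int_E L$ and
moves the trajectory by $O\bigl(\int_E(1+|\dot x|)\bigr)$. If the
control is not abnormal (Section~\ref{s:nonab}), the endpoint can be
restored at a cost of that same order (Section~\ref{s:restore}). Hence
$L\le C(1+|\dot x|)$ along the minimizer, and coercivity bounds
$\dot x$ (Section~\ref{s:main}). These three sections contain the whole
proof. Besides existence and uniqueness for differential equations and
basic measure theory, they use only Gronwall's inequality and the
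compactness of the unit sphere. Section~\ref{s:nonsmooth} adds the case
of nondifferentiable dynamics, which is mentioned in~\cite{T}.
Section~\ref{s:example} shows that, when only an integrable Lipschitz
bound is assumed, one limit in the coercivity hypothesis of~\cite{T}
has to be read as locally uniform.

The ingredients have classical sources. Needle variations come
from~\cite{PBGM}, and the iteration is that of Lyusternik and
Graves~\cite{G}. It is well known that non-abnormality implies local
controllability~\cite{C}; see~\cite{F} for quantitative open mapping
theorems of this kind. Dmitruk and Osmolovskii~\cite{DO} describe
Magaril-Il'yaev's Newton-type iteration on packets of needles, and in
their Remark~4 they suggest supporting needles on measurable sets. The
smoothing in Section~\ref{s:nonsmooth} is Warga's device~\cite{W}.
Regularity has been proved by direct comparison, using
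reparameterizations, for $\dot x=u$ and $\dot x=g(x)u$
\cite{Ce,BeM}. Our contribution is a short proof for general dynamics,
and it invokes no result from these works.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Formulation of Problem $\mathbf{(P)}$}
\label{s:form}

Let $a<b$ and $A,B\in\mathbb{R}^n$. Let $L$ and $\varphi$ be continuous
on $\mathbb{R}\times\mathbb{R}^n\times\mathbb{R}^r$, with values in
$\mathbb{R}$ and $\mathbb{R}^n$, and let
$\varphi(\cdot,\cdot,w)\in C^1$ for each $w$. We write $|\cdot|$ for
Euclidean norms, operator norms and Lebesgue measure.

\medskip
\noindent\textbf{Problem $\mathbf{(P)}$.}
\begin{gather*}
I[x,u]=\int_a^b L(t,x(t),u(t))\,\mathrm{d}t\longrightarrow\min,\\
x\in W_{1,1}([a,b];\mathbb{R}^n),\qquad u\in L_1([a,b];\mathbb{R}^r),\\
\dot x(t)=\varphi(t,x(t),u(t))\ \text{a.e.},\qquad x(a)=A,\quad x(b)=B.
\end{gather*}

From now on $(x,u)$ is a fixed minimizer, whose cost is finite as
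usual. We consider two hypotheses.
\begin{description}
\item[(coercivity)] For some $\theta:[0,\infty)\to\mathbb{R}$ that is
bounded below,
\begin{gather}
L\ge\theta(|\varphi|)\ \text{everywhere},\qquad
\lim_{s\to\infty}\theta(s)/s=\infty,\label{e:co1}\\
\lim_{|w|\to\infty}|\varphi(t,y,w)|=\infty\quad\text{for all }(t,y).
\label{e:co2}
\end{gather}
\item[(Lipschitz condition)] There are $\varepsilon>0$ and a
nonnegative $\alpha\in L_1$ such that, for almost every $t$, the maps
$L(t,\cdot,u(t))$ and $\varphi(t,\cdot,u(t))$ are
$\alpha(t)$-Lipschitzian on the ball $|y-x(t)|\le\varepsilon$.
\end{description}
Each set of conditions listed in~\cite[Theorem 22]{T} implies the
Lipschitz condition (Remark~\ref{r:cover}). Assuming it, put
\[
\Lambda(t)=\varphi_x(t,x(t),u(t)),\qquad
\Delta_w(t)=\varphi(t,x(t),w)-\dot x(t),\qquad
\Gamma=\exp\|\alpha\|_1 .
\]

\begin{definition}
\label{d:abn}
An \emph{adjoint arc} is an absolutely continuous row vector $\psi$
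with $\dot\psi=-\psi\Lambda$ and $|\psi(b)|=1$. The control $u$ is
\emph{abnormal} if there is an adjoint arc such that, for almost every
$t$, $\psi(t)\cdot\Delta_w(t)\le0$ for all $w\in\mathbb{R}^r$.
\end{definition}

This is the notion of abnormal extremal control of~\cite{T}, with the
nonzero multiplier normalized. Since $|\Lambda|\le\alpha$, every
adjoint arc satisfies $|\psi|\le\Gamma$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{A Consequence of Non-Abnormality}
\label{s:nonab}

In this section and the next, the Lipschitz condition holds and $u$ is
not abnormal. Fix a dense sequence $w_1,w_2,\ldots$ in $\mathbb{R}^r$.

\begin{lemma}
\label{l:unif}
There is an integer $N$ with the following property. For every adjoint
arc $\psi$ there are $w\in W=\{w_1,\ldots,w_N\}$ and a measurable set
$G\subset[a,b]$, with $|G|\ge1/N$, on which
\[
\psi\cdot\Delta_w\ge 1/N\qquad\text{and}\qquad 1+|\dot x|+\alpha\le N .
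\]
\end{lemma}

\begin{proof}
Otherwise the property fails for each $N$ at some arc $\psi_N$. Adjoint
arcs depend linearly on their final values, which are unit vectors, so
a subsequence converges uniformly to an adjoint arc $\psi$. If
$\psi\cdot\Delta_{w_j}\le0$ a.e.\ for every $j$, then $u$ is abnormal,
by continuity in $w$. So for some $j$ and some $\gamma>0$ there is a
set $G$ of positive measure on which $\psi\cdot\Delta_{w_j}\ge\gamma$
and $1+|\dot x|+\alpha\le1/\gamma$. As $\Delta_{w_j}$ is bounded on
$G$, the pair $(w_j,G)$ serves for $\psi_N$ for all large $N$ in the
subsequence. This is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Restoration of the Endpoint}
\label{s:restore}

Fix $N$ and $W$ as in Lemma~\ref{l:unif}. Since $W$ is finite, some
$K\ge1$ bounds $|L|$, $|\varphi|$ and $|\varphi_x|$ for $w\in W$ and
$(t,y)$ in the tube $a\le t\le b$, $|y-x(t)|\le\varepsilon$.

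\begin{definition}
A \emph{patch} $(v,D)$ is a measurable control $v$ together with a
measurable set $D\subset[a,b]$, such that $v(t)\in W$ on $D$ and $v=u$
off $D$. Its \emph{size} is $\mu(D)=\int_D(1+|\dot x|)\ge|D|$. A patch
$(v',D\cup S)$ \emph{extends} $(v,D)$ if $S\cap D=\emptyset$, $v'=v$
off $S$, and $1+|\dot x|+\alpha\le N$ on $S$.
\end{definition}

The trajectory of a patch is the solution of $\dot z=\varphi(t,z,v)$,
$z(a)=A$. In the tube, the right-hand side is integrably bounded and
has the integrable Lipschitz constant $\alpha+K$. While $z$ stays there,
\[
|\dot z-\dot x|\le\alpha|z-x|+K(1+|\dot x|)\mathbf 1_D ,
\]
so Gronwall's inequality gives, with $C_0=K\Gamma$,
\begin{equation}
\label{e:near}
\|z-x\|_\infty\le C_0\,\mu(D).
\end{equation}
We consider only patches of size at most $\delta$, where
$0<\delta\le1/N$ and $\eta:=C_0\delta<\varepsilon$. Their trajectories
therefore exist on $[a,b]$, are unique, and stay within $\eta$ of $x$.

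Let $z'$ be the trajectory of an extension, and let $h=z'-z$. Then
$|\dot h|\le(\alpha+K)|h|$ off $S$, and
$|\dot h|\le K+|\dot x|+\alpha\varepsilon\le K+N+N\varepsilon$ on $S$.
By Gronwall's inequality again,
\begin{equation}
\label{e:ext}
\|h\|_\infty\le C_1|S|,
\end{equation}
where $C_1$ depends neither on the patches nor on $\delta$.

The \emph{error} of a patch is $e=B-z(b)$. We shall drive it to zero
without increasing
\[
\Phi=\mu(D)+4N^2|e| .
\]

\begin{lemma}
\label{l:restore}
If $\delta$ is small enough, every patch with $\Phi\le\delta$ has an
extension of size at most $\Phi$ whose trajectory ends at $B$.
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1]$ with $C_1^2\kappa\le1/(2N)$. Suppose that $e\ne0$.
Let $\psi$ be the adjoint arc with $\psi(b)=e/|e|$, and take $w$ and
$G$ from Lemma~\ref{l:unif}. Since $|D|+|e|\le\Phi\le1/N\le|G|$, there
is a set $S\subset G\setminus D$ with $|S|=\kappa|e|$. Extend the patch
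by putting $v'=w$ on $S$. The new size is at most
$\mu(D)+N|S|\le\delta$.

Define $R$ by $\dot h=\Lambda h+\mathbf 1_S\Delta_w+R$. There are three
cases.
\begin{itemize}
\item On $S$ we have $|R|\le(K+3N)\eta$, because $|h|\le2\eta$ and
\[
R=[\varphi(t,z',w)-\varphi(t,x,w)]-[\varphi(t,z,u)-\varphi(t,x,u)]
-\Lambda h .
\]
\item On $D$ both controls have the same value in $W$, so
$|R|\le(K+\alpha)|h|$.
\item Elsewhere both controls equal $u$, so $|R|\le\omega_\eta|h|$,
where
\[
\omega_\eta(t)=\max_{|y-x(t)|\le\eta}|\varphi_x(t,y,u(t))-\Lambda(t)|
\le2\alpha(t).
\]
\end{itemize}
By \eqref{e:ext},
\begin{equation}
\label{e:rem}
\int_a^b|R|\le|S|\left[(K+3N)\eta+C_1\int_D(K+\alpha)
+C_1\int_a^b\omega_\eta\right].
\end{equation}
As $\delta\to0$ the bracket tends to zero, uniformly over
$|D|\le\delta$, by absolute continuity of the integral and dominated
convergence. Fix $\delta$, independently of the patch, so that the
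bracket is at most $1/(2N\Gamma)$. The derivative of $\psi\cdot h$ is
$\psi\cdot(\mathbf 1_S\Delta_w+R)$, and $h(a)=0$. Hence
\[
\frac{e}{|e|}\cdot h(b)=\int_S\psi\cdot\Delta_w+\int_a^b\psi\cdot R
\ge\frac{|S|}{2N}.
\]
The new error $e'=e-h(b)$ thus satisfies
\[
|e'|^2\le|e|^2-\frac{|e||S|}{N}+C_1^2|S|^2
\le|e|^2-\frac{|e||S|}{2N}\le\left(|e|-\frac{|S|}{4N}\right)^2 .
\]
So $|e'|\le\bigl(1-\kappa/(4N)\bigr)|e|$. Moreover $\Phi$ has not
increased: its first term gains at most $N|S|$, and its second loses at
least $N|S|$.

We may therefore repeat the step, stopping if the error vanishes.
Otherwise we get successive extensions $(v_j,D_j)$ whose trajectories
satisfy $z_j(b)\to B$. Their union $(v^*,D^*)$ extends each of them,
and its size is at most the initial value of $\Phi$. By \eqref{e:ext},
its trajectory $z^*$ satisfies
$|z^*(b)-z_j(b)|\le C_1|D^*\setminus D_j|\to0$, so $z^*(b)=B$.
\end{proof}

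%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Regularity Theorems}
\label{s:main}

\begin{theorem}
\label{t:main}
Let $(x,u)$ be a minimizer of $(P)$ that satisfies the Lipschitz
condition, with $u$ not abnormal. If \eqref{e:co1} holds, then $x$ is
Lipschitzian. If also \eqref{e:co2} holds uniformly for $(t,y)$ in
compact sets, then $u$ is essentially bounded.
\end{theorem}

Under growth conditions no uniformity has to be assumed.

\begin{theorem}
\label{t:growth}
Let $(x,u)$ be a minimizer of $(P)$, and assume \eqref{e:co1} and
\eqref{e:co2}. Suppose that $L$ is $C^1$ in the state variable and
that, for some $c>0$,
\begin{equation}
\label{e:growth}
|L_x|\le c\,(1+|L|),\qquad |\varphi_t|+|\varphi_x|\le c\,(1+|\varphi|)
\end{equation}
at $(t,y,u(\tau))$, for almost every $\tau$ and all
$(t,y)\in[a,b]\times\mathbb{R}^n$. Then the Lipschitz condition holds.
If $u$ is not abnormal, then $x$ is Lipschitzian and $u$ is essentially
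bounded.
\end{theorem}

In both proofs we write $\ell(t)=L(t,x(t),u(t))$, which is integrable.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Adding a constant to $L$ and $\theta$, we may assume from the outset
that $L\ge0$. Put $C_2=1+4N^2C_0$, and let $E\subset[a,b]$ be any
measurable set with $C_2\,\mu(E)\le\delta$. Replace $u$ by $w_1$ on
$E$. By \eqref{e:near}, this patch has $\Phi\le C_2\,\mu(E)$.
Lemma~\ref{l:restore} gives a patch $(v,D)$ with $D\supset E$,
$\mu(D)\le C_2\,\mu(E)$ and $z(b)=B$. The pair $(z,v)$ is admissible
for $(P)$, so
\[
0\le I[z,v]-I[x,u]\le\int_{[a,b]\setminus D}\alpha|z-x|+\int_D(K-\ell)
\le C\mu(E)-\int_E\ell ,
\]
where $C=C_2(C_0\|\alpha\|_1+K)$. Every set of positive measure
contains such a set $E$ of positive measure. Hence, almost everywhere,
\[
\theta(|\dot x|)\le\ell\le C\,(1+|\dot x|).
\]
Since $\theta$ is superlinear, $\dot x=\varphi(t,x,u)$ is essentially
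bounded. If \eqref{e:co2} is uniform on the graph of $x$, then so
is~$u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:growth}]
Fix $w=u(\tau)$ and integrate \eqref{e:growth} along segments. This
shows that $\log(1+|L|)$ is $c$-Lipschitzian in $y$, and that
$\log(1+|\varphi|)$ is $c$-Lipschitzian in each of $t$ and $y$. So the
Lipschitz condition holds with $\varepsilon=1$ and
$\alpha=c\,\mathrm{e}^{c}(2+|\ell|+|\dot x|)$, and almost everywhere
\[
1+|\varphi(a,A,u(t))|\le
\mathrm{e}^{c\,(b-a+|x(t)-A|)}\,(1+|\dot x(t)|).
\]
If $u$ is not abnormal, the right-hand side is essentially bounded by
Theorem~\ref{t:main}. Now apply \eqref{e:co2} at the single point
$(a,A)$.
\end{proof}

\begin{remark}
\label{r:cover}
Theorem~\ref{t:growth} contains \cite[Theorem 24]{T}, whose
inequalities imply \eqref{e:growth}; the bound on $L_t$ assumed there
is not needed. In \cite[Theorem 22]{T} the hypotheses are placed on
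$(t,y)\mapsto(L,\varphi)(t,y,u(\tau))$, multiplied by a factor in
$[0.5,1.5]$, and three alternatives are listed. The first is a growth
condition, which is covered by Theorem~\ref{t:growth}. The other two
are a gradient bound and a Lipschitz constant that are integrable in
$\tau$. Taking $t=\tau$, each gives our Lipschitz condition, so
Theorem~\ref{t:main} applies. In these two cases the boundedness of $u$
is false if \eqref{e:co2} is only pointwise (Example~\ref{x:unif}).
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Nondifferentiable Dynamics}
\label{s:nonsmooth}

The standing assumption in~\cite{T} is $C^1$ dependence on $(t,x)$, but
it is remarked there that generalized gradients may be used instead.
Theorem~\ref{t:main} needs no derivative of $L$. This section, which is
not used elsewhere, does the same for $\varphi$. An adjoint arc is now
an absolutely continuous $\psi$ with $|\psi(b)|=1$ that satisfies
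Clarke's inclusion $-\dot\psi\in\partial_x(\psi\cdot\varphi)$. This
means that, for almost every $t$ and all $\xi\in\mathbb{R}^n$,
\begin{equation}
\label{e:clarke}
-\dot\psi(t)\cdot\xi\le\limsup_{y\to x(t),\ s\downarrow0}
\psi(t)\cdot\frac{\varphi(t,y+s\xi,u(t))-\varphi(t,y,u(t))}{s}.
\end{equation}

\begin{proposition}
With these adjoint arcs in Definition~\ref{d:abn}, Theorem~\ref{t:main}
remains true if each $\varphi(\cdot,\cdot,w)$ is only locally
Lipschitzian.
\end{proposition}

\begin{proof}
For $0<\sigma\le\varepsilon/2$, let $\varphi^\sigma$ be the convolution
of $\varphi$, in the state variable, with a standard mollifier of
radius $\sigma$. In the tube of radius $\varepsilon/2$ it inherits the
bounds and Lipschitz constants of $\varphi$, and it differs from
$\varphi$ by at most $\sigma$ times the Lipschitz constant. There,
$\varphi^\sigma_x(t,\cdot,u(t))$ is
$(c_0\alpha(t)/\sigma)$-Lipschitzian, with $c_0$ depending only on the
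mollifier. We keep the definition of $\Delta_w$.

\emph{Step 1. For some $N>2/\varepsilon$, the conclusion of
Lemma~\ref{l:unif} holds for every solution of
$\dot\psi=-\psi\,\varphi^\sigma_x(t,z,u)$ with $|\psi(b)|=1$,
$\sigma\le1/N$, $z$ continuous and $\|z-x\|_\infty\le1/N$.}

Counterexamples $\psi_N$ would satisfy $|\dot\psi_N|\le\Gamma\alpha$.
By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to
an absolutely continuous $\psi$. The vector
$\varphi^\sigma_x(t,z,u)\xi$ is a limit of averages of difference
quotients at points within $2/N$ of $x(t)$. So, along the subsequence,
$\limsup(-\dot\psi_N(t)\cdot\xi)$ is at most the right-hand side of
\eqref{e:clarke}. Fatou's lemma on arbitrary subintervals gives
\eqref{e:clarke} almost everywhere for rational $\xi$, and continuity
gives it for all $\xi$. Thus $\psi$ is an adjoint arc, and the proof of
Lemma~\ref{l:unif} ends as before.

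\emph{Step 2. For some $\delta$, Lemma~\ref{l:restore} holds for all
the systems $\dot z=\varphi^\sigma(t,z,v)$ with $\sigma\le\delta$.}

Let $K$ bound the Lipschitz constants for $w\in W$ in place of
$|\varphi_x|$. The inequality preceding \eqref{e:near} gains a term
$\alpha\sigma$. Trajectories therefore stay within
$\eta:=(C_0+\Gamma\|\alpha\|_1)\delta$ of $x$, and we require
$\eta\le1/N$. Estimate \eqref{e:ext} is unchanged. At each step of the
iteration use $\Lambda=\varphi^\sigma_x(t,z,u)$, where $z$ is the
current trajectory, and take $w$ and $G$ from Step~1. The bound for
$|R|$ on $S$ is at most doubled, since $\sigma\le\eta$. The bound on
$D$ is unchanged. Elsewhere $|R|\le c_0\alpha|h|^2/\sigma$. As
$|S|\le\kappa$, the bracket in \eqref{e:rem} becomes
\[
2(K+3N)\eta+C_1\int_D(K+\alpha)+c_0C_1^2\|\alpha\|_1\,\kappa/\sigma .
\]
Make it at most $1/(2N\Gamma)$ by choosing first $\delta$,
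independently of $\sigma$, and then $\kappa$, depending on $\sigma$.
The rest of the proof is the same, and the conclusion does not involve
$\kappa$.

\emph{Step 3. Return to $\varphi$.}

By Gronwall's inequality, the trajectories of one patch under $\varphi$
and $\varphi^\sigma$ differ by at most $C_3\sigma$, for a constant
$C_3$. Take a patch whose value $\Phi_0$ of $\Phi$, computed with
$\varphi$, lies in $(0,\delta/2]$. Choose $\sigma_j\in(0,\delta]$ with
$8N^2C_3\sum_j\sigma_j\le\Phi_0$, and put $\sigma_0=0$. Extend the
patch by Step~2 for $\sigma_1,\sigma_2,\ldots$ in turn. No extension
increases $\Phi$, computed with the current dynamics, and the $j$th
change of dynamics adds at most $4N^2C_3(\sigma_{j-1}+\sigma_j)$. So
$\Phi\le2\Phi_0\le\delta$ throughout. Under $\varphi$, the $j$th patch
has error at most $C_3\sigma_j$. By \eqref{e:ext}, the union of the
patches has error zero, and its size is at most $2\Phi_0$. The proof of
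Theorem~\ref{t:main} now applies with $2C_2$ in place of $C_2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An Example}
\label{s:example}

The uniformity in the last assertion of Theorem~\ref{t:main} cannot be
dropped, even under the integrable gradient bound
of~\cite[Theorem 22]{T}.

\begin{example}
\label{x:unif}
Let $n=r=1$, $[a,b]=[0,1]$ and $A=B=0$. Let $\chi:\mathbb{R}\to[0,1]$
be smooth, equal to $0$ on $[2,3]$ and to $1$ off $[1,4]$. Put
\[
\varphi(t,y,w)=w\,\chi(tw),\qquad L=\varphi^2 .
\]
Let $u=2^j$ on $[2^{1-j},\,2^{1-j}+2^{-4j}]$ for $j\ge2$, and $u=0$
elsewhere.
\end{example}

For each $t$ we have $\varphi=w$ when $|w|$ is large. So
\eqref{e:co1} and \eqref{e:co2} hold, with $\theta(s)=s^2$. No control
is abnormal, since $\varphi(t,y,\cdot)$ is unbounded above and below.
As $\varphi(t,y,u(t))=0$, the control $u$ gives $x\equiv0$ at zero cost
and is optimal. The data do not depend on $y$, and
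\[
|\varphi_t|\le\|\chi'\|_\infty w^2,\qquad
|L_t|\le2\|\chi'\|_\infty|w|^3,\qquad
\int_0^1u^3\,\mathrm{d}t=\sum_{j\ge2}2^{-j}<\infty .
\]
Thus the gradients of $(L,\varphi)(\cdot,\cdot,u(\tau))$ have a bound
that is integrable in $\tau$. Yet $u$ is not essentially bounded.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Final Remarks}

The proof is short because regularity needs the inequality
$L\le C(1+|\dot x|)$ with some constant, however large. The cost
therefore never has to be linearized, and no multiplier has to be
constructed. Optimality is used once, in the first display of the proof
of Theorem~\ref{t:main}.

Working with $(P)$ itself also avoids \cite[Proposition 20]{T}, which
asserts that non-abnormality passes to the auxiliary problem in which
$u$ is frozen. That assertion fails in general. For $L=w^2$,
$\varphi=w$ and $A=B=0$, the optimal control $u=0$ is not abnormal, but
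the frozen state equation has zero right-hand side and admits a
constant abnormal multiplier.

Like~\cite{T}, this paper makes no claim about abnormal minimizers, for
which the conclusion of Lemma~\ref{l:unif} fails.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{99}

\bibitem{BM} J.~M. Ball and V.~J. Mizel. One-dimensional variational
problems whose minimizers do not satisfy the Euler--Lagrange equation.
\emph{Arch. Rational Mech. Anal.}, 90:325--388, 1985.

\bibitem{BeM} P.~Bettiol and C.~Mariconda. Uniform boundedness for the
optimal controls of a discontinuous, non-convex Bolza problem.
\emph{ESAIM Control Optim. Calc. Var.}, 29, Paper 12, 2023.

\bibitem{Ce} A.~Cellina. The classical problem of the calculus of
variations in the autonomous case: relaxation and Lipschitzianity of
solutions. \emph{Trans. Amer. Math. Soc.}, 356:415--426, 2004.

\bibitem{C} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}.
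Wiley, New York, 1983.

\bibitem{CV85} F.~H. Clarke and R.~B. Vinter. Regularity properties of
solutions to the basic problem in the calculus of variations.
\emph{Trans. Amer. Math. Soc.}, 289:73--98, 1985.

\bibitem{CV90} F.~H. Clarke and R.~B. Vinter. Regularity properties of
optimal controls. \emph{SIAM J. Control Optim.}, 28:980--997, 1990.

\bibitem{DO} A.~V. Dmitruk and N.~P. Osmolovskii. On the proof of
Pontryagin's maximum principle by means of needle variations.
arXiv:1412.2363, 2014.

\bibitem{F} H.~Frankowska. Some inverse mapping theorems.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:183--234, 1990.

\bibitem{FM} H.~Frankowska and E.~M. Marchini. Lipschitzianity of
optimal trajectories for the Bolza optimal control problem.
\emph{Calc. Var. Partial Differential Equations}, 27:467--492, 2006.

\bibitem{G} L.~M. Graves. Some mapping theorems. \emph{Duke Math. J.},
17:111--114, 1950.

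\bibitem{PBGM} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze
and E.~F. Mishchenko. \emph{The Mathematical Theory of Optimal
Processes}. Interscience, New York, 1962.

\bibitem{ST} A.~V. Sarychev and D.~F.~M. Torres. Lipschitzian
regularity of minimizers for optimal control problems with
control-affine dynamics. \emph{Appl. Math. Optim.}, 41:237--254, 2000.

\bibitem{T} D.~F.~M. Torres. Lipschitzian regularity of the minimizing
trajectories for nonlinear optimal control problems. \emph{Math.
Control Signals Systems}, 16:158--174, 2003. Statement numbers refer to
arXiv:math/0212103.

\bibitem{W} J.~Warga. Necessary conditions without differentiability
assumptions in optimal control. \emph{J. Differential Equations},
18:41--62, 1975.

\end{thebibliography}

\end{document}
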